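\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sign}{sign}

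\title{An $L^p$ Hale--Silkowski Criterion for One-Dimensional Linear Hyperbolic Balance Laws with Smooth, Possibly Coinciding Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider autonomous linear hyperbolic balance laws on an interval, with bounded couplings and smooth nonvanishing speeds that may coincide in an arbitrary way. For every $p\in[1,\infty]$, we give a necessary and sufficient condition for exponential stability in $L^p$ to persist, with a uniform rate, under small perturbations of the speeds. It is a Hale--Silkowski condition in which the couplings between equal speeds are multiplied entrywise by matrices from a compact convex set that depends on $p$. The resulting threshold depends on $p$, even for constant coefficients. When the speeds coincide on nowhere dense sets, we determine the exact $L^p$ growth bound for generic speeds with a given pointwise ordering. We also characterize the orderings for which the characteristic roots always determine the growth bound.
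\end{abstract}

\section{Introduction}

Linear hyperbolic balance laws on an interval describe channels, transmission lines, heat exchangers and reactors~\cite{BC}. Their boundary traces solve Integral Difference Equations (IDEs), through which stability is often studied~\cite{AD}. For IDEs whose kernel consists of pointwise delays and an integrable density, Braun, Auriol and Brivadis~\cite{BAB} proved that the characteristic roots decide exponential stability in every Lebesgue space, as they do for continuous states~\cite[Chapter~9]{HV}. Spectral criteria for the hyperbolic system itself are given in~\cite{NRL,Ren,Lic}. Those valid outside Hilbert spaces restrict the way in which coupled speeds may meet.

Speeds are never known exactly, so one also needs to know when stability survives a small error on them. For conservation laws with constant speeds, the answer is the Hale--Silkowski criterion~\cite[Section~9.6]{HV}: the boundary matrix must keep a spectral radius below one when it is multiplied by arbitrary diagonal phases. A version for distributed delays, with a uniform decay rate and for kernels whose growth is determined by the roots, is proved in~\cite{CGM}. A condition of the same form governs the high frequencies of strictly hyperbolic balance laws (see e.g.~\cite{RZ}). None of these conditions involves the state space. A dependence on the norm is known for quasilinear systems~\cite{CN}, where it comes from the nonlinearity.

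These results leave out coupled components that share a speed, such as several species carried by one flow. Their coupling does not vanish at high frequency, and a perturbation may separate their speeds in a very irregular way. This situation is commonly excluded by a structural hypothesis, as in~\cite{KL}. The wider question of robustness of exponential dichotomies for hyperbolic systems is raised in~\cite[Section~5.3]{KKR}.

We solve the robust stability problem for autonomous systems with smooth nonvanishing speeds, without any hypothesis on multiplicities. We introduce compact convex sets $\cG_p$ of $n\times n$ matrices and, from them, a number $\varrho_p$ defined by an optimization problem for an $n$-dimensional ordinary differential equation. Stability in $L^p$ is robust, with a uniform rate, if and only if there is no root in the closed right half-plane and $\varrho_p<1$ (Theorem~\ref{thm:criterion}). This follows from an upper bound on the growth rate, which is attained by generic speeds when the coincidence sets are nowhere dense (Theorem~\ref{thm:growth}). As an illustration, the periodic system
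\begin{equation}\label{eq:example}
\partial_tu_1+\partial_xu_1=u_2-\alpha u_1,\qquad \partial_tu_2+\partial_xu_2=-u_1-\alpha u_2
\end{equation}
decays at the rate $\alpha>0$ in every $L^p$. Its stability is robust in $L^2$ for all $\alpha>0$, in $L^4$ exactly for $\alpha>1/\sqrt8$, and in $L^\infty$ exactly for $\alpha>1$.

The cause is that smooth speeds can produce an IDE whose kernel has a singular continuous part, which is the case not covered by~\cite{BAB}. A singular measure may have spectrum that its Fourier transform does not detect. This is the Wiener--Pitt phenomenon~\cite{WP}, studied on $L^p$ in~\cite{Ig,Za,Sa}. Our task is to compute this additional spectrum exactly. We borrow from harmonic analysis the description of characters by functions~\cite{Sr}, the use of independent sets~\cite[Chapter~5]{Ru}, the Baire category method~\cite{Ka} and transference~\cite{CW}.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:prelim} reduces the system to a scalar IDE. The criterion is proved in Section~\ref{sec:criterion}, with one lemma deferred to the appendix. Section~\ref{sec:space} treats~\eqref{eq:example} and determines when the roots alone give the growth bound.

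\section{Mathematical setting and notation}\label{sec:notation}

Functions are complex valued, $p\in[1,\infty]$, and $p'$ is the conjugate exponent. We write $\langle f,g\rangle=\int fg$. For $1<p<\infty$, we set $f^*=|f|^{p-2}\bar f$, with $f^*=0$ where $f=0$. If $\|f\|_p=1$, this is the only $g$ such that $\|g\|_{p'}=\langle f,g\rangle=1$. Hence every invertible linear isometry $U$ of $L^p$ satisfies
\begin{equation}\label{eq:isometry}
\langle Uh,(Uf)^*\rangle=\langle h,f^*\rangle .
\end{equation}
The entrywise product of matrices is $G\circ B$, the spectral radius is $\spr$, and $\T^n$ is the group of diagonal unitary $n\times n$ matrices. The Lebesgue measure of $Z$ is $|Z|$. Smooth means $C^\infty$, and $\sup\emptyset=-\infty$.

The convolution algebra of finite measures on $\R$ is $M(\R)$. For a measure or function $\nu$ and $z\in\C$, we put $\nu_z=e^{-zt}\nu$ and $\hat\nu(z)=\int e^{-zt}\nu(dt)$. For $p<\infty$, $\cM_p$ is the commutative Banach algebra of bounded operators on $L^p(\R)$ that commute with translations, and $\cM_\infty:=M(\R)$. Identifying operators with their symbols, we have $\cM_p=\cM_{p'}$ isometrically, and contractive inclusions
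\[
M(\R)=\cM_1\subset\cM_p\subset\cM_2=L^\infty(\R).
\]
A character is a nonzero multiplicative linear functional. Characters have norm one, and an element of a commutative unital Banach algebra is invertible if and only if no character vanishes on it.

We often use the following consequence of the Arzel\`a--Ascoli theorem. If matrix functions $N^k$ converge weakly-$*$ to $N$ in $L^\infty(0,1)$, the solutions of $Y'=N^kY$, $Y(0)=I$, converge uniformly to that of $Y'=NY$, $Y(0)=I$.

\section{System of interest and preliminary results}\label{sec:prelim}

Fix $0\le m\le n$. Let $P_+$ be the projection of $\C^n$ onto the first $m$ coordinates, and let $P_-=I-P_+$. We study
\begin{equation}\label{eq:pde}
\begin{cases}
A(x)\partial_tu+\partial_xu=B(x)u,& t>0,\ 0<x<1,\\[2pt]
P_+u(t,0)+P_-u(t,1)=K\big(P_+u(t,1)+P_-u(t,0)\big),& t>0,\\[2pt]
u(0,\cdot)=u_0\in L^p((0,1),\C^n).
\end{cases}
\end{equation}
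The following hypothesis is in force throughout.

\begin{assum}\label{as:main}
The matrix $A=\diag(a_1,\dots,a_n)$ is continuous on $[0,1]$, with $a_i>0$ for $i\le m$ and $a_i<0$ for $i>m$. Moreover, $B\in L^\infty((0,1),\C^{n\times n})$ and $K\in\C^{n\times n}$.
\end{assum}

The speeds are the $1/a_i$. The usual form $\partial_tu+\Lambda\partial_xu=\Sigma u$ corresponds to $A=\Lambda^{-1}$ and $B=A\Sigma$. We define the travel times and the \emph{coincidence sets} by
\[
\phi_i(x)=\int_0^xa_i,\qquad \phi=\diag(\phi_i),\qquad Z_{ij}=Z_{ij}(A)=\{x\in[0,1]:a_i(x)=a_j(x)\}.
\]
With $C_0=P_+-KP_-$ and $C_1=P_--KP_+$, the boundary condition is the case $g=0$ of
\begin{equation}\label{eq:input}
C_0u(t,0)+C_1u(t,1)=g(t).
\end{equation}
Solutions are understood along characteristics: $\frac{d}{dx}u_i(t+\phi_i(x),x)=(Bu)_i(t+\phi_i(x),x)$ for almost every $t$. The standard Picard iteration on short time intervals gives a unique solution, and
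\begin{equation}\label{eq:wp}
\sup_{0\le t\le T}\|u(t,\cdot)\|_p+\sup_{0\le x\le1}\|u(\cdot,x)\|_{L^p(0,T)}\le C_T\big(\|u_0\|_p+\|g\|_{L^p(0,T)}\big).
\end{equation}
Here $C_T$ depends only on $T$, $n$ and upper bounds for $A$, $A^{-1}$, $B$ and $K$.

\begin{defn}[Growth bound and characteristic roots]
The growth bound $\omega_p=\omega_p(A,B,K)$ is the infimum of the $\omega$ for which there is $C$ such that all solutions of~\eqref{eq:pde} satisfy $\|u(t,\cdot)\|_p\le Ce^{\omega t}\|u_0\|_p$. The system is exponentially stable in $L^p$ if $\omega_p<0$. Its characteristic roots are the zeros of
\[
\Delta(z)=\det\big(C_0+C_1\Phi(1,z)\big),\qquad \partial_x\Phi=(B-zA)\Phi,\quad\Phi(0,z)=I,
\]
and $s=s(A,B,K)$ is the supremum of their real parts.
\end{defn}

Let $T_0=\int_0^1\max_i|a_i|$. Integrating along characteristics from $x=0$ and iterating, we find
\begin{equation}\label{eq:sideways}
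u(\cdot,x)=W(x)*u(\cdot,0)\quad\text{on }(T_0,\infty),
\end{equation}
where $W(x)$ is the matrix of measures
\begin{equation}\label{eq:dyson}
W(x)_{ij}=\sum_{k\ge0}\ \sum_{j=i_0,i_1,\dots,i_k=i}\ \int_{0<y_1<\dots<y_k<x}\ \prod_{l=1}^kB_{i_li_{l-1}}(y_l)\,\delta_\tau\,dy,\qquad
\tau=\sum_{l=0}^k\int_{y_l}^{y_{l+1}}a_{i_l},
\end{equation}
with $y_0=0$ and $y_{k+1}=x$. Integrals of measures are taken in the weak sense. The series converges in total variation, its sum is supported in $[-T_0,T_0]$, and its Laplace transform is $\Phi(x,z)$. Put
\[
D=C_0\delta_0+C_1W(1),\qquad d=\det D,
\]
the determinant being computed in $M(\R)$. Then $\hat d=\Delta$. Comparing Laplace transforms shows that $d_z$ is the measure $d$ of the system $(A,B-zA,K)$.

\begin{prop}\label{prop:ide}
Let $T_-=-\sum_{i>m}\phi_i(1)$. There are $c\ne0$ and a finite measure $\mu$, compactly supported in $[0,\infty)$ and with $\mu(\{0\})=0$, such that
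\begin{equation}\label{eq:d}
d=c\,\delta_{-T_-}*(\delta_0+\mu).
\end{equation}
If $u$ solves~\eqref{eq:pde} and $X=u(\cdot,0)\one_{t>0}$, then $h=d*X$ is supported in $[-nT_0,nT_0]$ and $\|h\|_p\le C\|u_0\|_p$. In particular, $X$ solves the IDE $X+\mu*X=0$ for large $t$.
\end{prop}

\begin{proof}
By the Cauchy--Binet formula, $\Delta$ is a linear combination with constant coefficients of the minors of $\Phi(1,z)$, including the empty minor $1$. Since $C_0P_++C_1P_-=I$, the principal minor with index set $E_-=\{m+1,\dots,n\}$ has coefficient $1$.

The matrix of minors of order $r$ solves $Y'=(B^{[r]}-zA^{[r]})Y$, $Y(0)=I$. Here $B^{[r]}$ is the additive compound of $B$, with diagonal entries $\sum_{i\in E}B_{ii}$, and $A^{[r]}$ is diagonal with entries $a_E=\sum_{i\in E}a_i$, where $E$ ranges over the index sets of size $r$. Therefore $e^{-zT_-}Y(1)$ is the Laplace transform of the series~\eqref{eq:dyson} built from $B^{[r]}$ and the functions $a_E-a_{E_-}$. These functions are strictly positive for $E\neq E_-$. Hence $\tau>0$ in every term, except when all indices equal $E_-$, and then $\tau=0$. This proves~\eqref{eq:d} with $c=\exp\int_0^1\sum_{i>m}B_{ii}$.

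By~\eqref{eq:sideways} and the boundary condition, $D*X$ vanishes outside $[-T_0,T_0]$. By~\eqref{eq:wp}, its norm is at most $C\|u_0\|_p$. It remains to multiply by the adjugate of $D$.
\end{proof}

Note that $\|\mu_z\|_{M(\R)}\to0$ as $\Re z\to+\infty$, and that $z\mapsto d_z$ is entire with values in $M(\R)$.

\begin{prop}\label{prop:gelfand}
For every $p\in[1,\infty]$,
\begin{equation}\label{eq:gelfand}
\omega_p=\sup\{\Re z:\ d_z\text{ is not invertible in }\cM_p\}.
\end{equation}
Moreover, $s=\omega_2\le\omega_p=\omega_{p'}\le\omega_1$, and $\omega_p$ is a convex function of $1/p$.
\end{prop}

\begin{proof}
Let $\Re z>\omega>\omega_p$. For $g$ continuous with compact support, let $Rg=u(\cdot,0)$, where $u$ is the solution with input~\eqref{eq:input} that vanishes for large negative times. By~\eqref{eq:sideways}, $D*Rg=g$. Using a partition of unity, write $g=\sum_kg^k$ with $g^k$ supported in $[k,k+2]$. Then $Rg^k$ vanishes on $(-\infty,k)$, and~\eqref{eq:wp} gives
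\[
\|Rg^k\|_{L^p(l,l+1)}\le Ce^{\omega(l-k)}\|g^k\|_p\qquad(l\ge k).
\]
By Young's inequality for sequences, $e^{-zt}Re^{zt}$ is bounded for the $L^p$ norm. It commutes with translations, so its entries belong to $\cM_p$ (by the Riesz representation theorem if $p=\infty$). It is a right inverse of $D_z$. Taking determinants, $d_z$ is invertible.

Conversely, let $\omega^\circ$ be the right-hand side of~\eqref{eq:gelfand}, and let $X,h$ be as in Proposition~\ref{prop:ide}. For large $\Re z$, we have $X_z\in L^p$ and $X_z=d_z^{-1}h_z$. The right-hand side is holomorphic on $\{\Re z>\omega^\circ\}$ with values in $L^p$, and the restriction of $X_z$ to a bounded interval is entire. The identity thus holds on the whole half-plane, and $\|X_\omega\|_p\le C\|u_0\|_p$ for each $\omega>\omega^\circ$. By~\eqref{eq:sideways}, the same bound holds for $e^{-\omega t}u$ in $L^p((T_0,\infty)\times(0,1))$. Since $\|u(t,\cdot)\|_p\le C\|u(t',\cdot)\|_p$ for $t-1\le t'\le t$, we get $\omega_p\le\omega$. This proves~\eqref{eq:gelfand}.

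The relations between the algebras $\cM_p$ now give $s\le\omega_2\le\omega_p=\omega_{p'}\le\omega_1$. To get $\omega_2\le s$, we use the classical translation argument (compare~\cite[Appendix~A]{BAB}). If $d_z$ is not invertible in $\cM_2$, then $\Delta(z+\ii y_k)\to0$ for some real $y_k$. By Montel's theorem, a subsequence of $1+\hat\mu(\cdot+\ii y_k)$ converges locally uniformly. The limit vanishes at $z$ and tends to $1$ at $+\infty$, so Hurwitz's theorem yields $s\ge\Re z$. Convexity follows from the Riesz--Thorin theorem applied to the solution operators.
\end{proof}

\begin{rem}
The first part of the proof uses only continuous solutions. Hence $\omega_\infty$ is also the growth bound on continuous states that satisfy the boundary condition, and all results for $p=\infty$ hold in that space.
\end{rem}

\section{Robust exponential stability criterion}\label{sec:criterion}

By Proposition~\ref{prop:gelfand}, we must understand the values of the characters of $\cM_p$ on $d_z$. We shall see that each character acts on the system by multiplying $B$ entrywise by a matrix field. We first introduce the set in which this field takes its values.

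\begin{defn}
A $p$-pair consists of finitely supported functions $f,g:\Z^n\to\C$ such that $\|f\|_p=\|g\|_{p'}=\langle f,g\rangle=1$. Let $(S_jf)(k)=f(k-e_j)$, where $(e_j)$ is the canonical basis. The set $\cG_p\subset\C^{n\times n}$ is the closure of the set of matrices
\[
G(f,g)=\big(\langle S_jS_i^{-1}f,g\rangle\big)_{1\le i,j\le n},\qquad (f,g)\text{ a $p$-pair}.
\]
\end{defn}

\begin{lem}\label{lem:G}
\begin{enumerate}
\item[(a)] The set $\cG_p$ is compact, convex, invariant under conjugation by $\T^n$, and contains $I$. Moreover, $\cG_p=\cG_{p'}$.
\item[(b)] $\cG_1=\cG_\infty=\{G:\ G_{ii}=1,\ |G_{ij}|\le1\text{ for all }i,j\}$.
\item[(c)] Let $1<p<\infty$, let $U_1,\dots,U_n$ be commuting invertible linear isometries of an $L^p$ space, and let $\|f\|_p=1$. Then $(\langle U_jU_i^{-1}f,f^*\rangle)_{ij}\in\cG_p$.
\item[(d)] The matrices $(\bar\zeta_i\zeta_j)_{ij}$ with all $|\zeta_i|=1$ belong to every $\cG_p$. Their convex hull is $\cG_2$.
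\item[(e)] If $n=2$ and $1<p<\infty$, then $\cG_p$ is the closure of the set of matrices with unit diagonal, $G_{12}=\langle w,v^*\rangle$ and $G_{21}=\langle v,w^*\rangle$, where $v,w$ are unit vectors of a finite-dimensional $\ell^p$ space.
\end{enumerate}
\end{lem}

\begin{proof}
(a) All entries have modulus at most one, and the diagonal entries equal one. Translate two $p$-pairs far apart and let $0<t<1$. The pair $\big(t^{1/p}f_1+(1-t)^{1/p}f_2,\ t^{1/p'}g_1+(1-t)^{1/p'}g_2\big)$ gives the matrix $tG(f_1,g_1)+(1-t)G(f_2,g_2)$. Conjugation amounts to multiplying $f$ by a character of $\Z^n$ and $g$ by its inverse. The choice $f=g=\one_{\{0\}}$ gives $I$. Finally, $(g(-\cdot),f(-\cdot))$ is a $p'$-pair with the same matrix as $(f,g)$.

(b) For $p=1$ and $f=\one_{\{0\}}$, we have $G(f,g)_{ij}=g(e_j-e_i)$. The points $e_j-e_i$, $i\neq j$, are distinct and nonzero, so these values are arbitrary in the unit disc.

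(c) Let $Q=\{1,\dots,N\}^n$ and $F_x(k)=(U^{-k}f)(x)\one_Q(k)$, with multi-index notation. By~\eqref{eq:isometry},
\[
N^{-n}\int\langle S_jS_i^{-1}F_x,F_x^*\rangle\,dx=\big(1+O(1/N)\big)\langle U_jU_i^{-1}f,f^*\rangle .
\]
The left-hand side is an average of matrices of $\cG_p$ for the probability measure $N^{-n}\|F_x\|_p^p\,dx$. Let $N\to\infty$.

(d) The first claim follows from (b), and from (c) with $U_j=\zeta_j$. The second follows from Plancherel's theorem, since $g=\bar f$ in a $2$-pair.

(e) For one inclusion, take $v=f$ and $w=S_2S_1^{-1}f$. For the other, we may assume by density that no coordinate of $v$ or $w$ vanishes. Partition $[0,1)$ into intervals $J_k$ of length $|v_k|^p$, and also into intervals $J_k'$ of length $|w_k|^p$. Let $\theta$ map $J_k$ affinely onto $J_k'$, and put $Uh=(w_k/v_k)\,h\circ\theta$ on $J_k$. This is an invertible isometry of $L^p(0,1)$, with $\langle U1,1\rangle=\langle w,v^*\rangle$ and $\langle U^{-1}1,1\rangle=\langle v,w^*\rangle$. Apply (c) to the identity and $U$.
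\end{proof}

For $G\in L^\infty((0,1),\C^{n\times n})$ and $\Theta\in\T^n$, we set
\[
\partial_x\Psi_G=(G\circ B-zA)\Psi_G,\quad\Psi_G(0,z)=I,\qquad
\Delta_{G,\Theta}(z)=\det\big(C_0+C_1\Theta\Psi_G(1,z)\big).
\]
We recover $\Delta$ when $\Theta=I$ and all entries of $G$ equal $1$. For real $y$, the substitution $\Psi=e^{-\ii y\phi}Y$ gives
\begin{equation}\label{eq:gauge}
\Theta\Psi_G(1,z+\ii y)=\Theta^y\Psi_{G^y}(1,z),\qquad G^y=e^{\ii y\phi}Ge^{-\ii y\phi},\quad\Theta^y=\Theta e^{-\ii y\phi(1)}.
\end{equation}

\begin{defn}[Hale--Silkowski radius in $L^p$]
Let $\Gamma_p(A)$ be the set of measurable $G:[0,1]\to\cG_p$ such that $G_{ij}=0$ almost everywhere outside $Z_{ij}$, for all $i,j$. For $G\in\Gamma_p(A)$ and $\Theta\in\T^n$, let
\[
T_{G,\Theta}(z)=P_+\Theta\Psi_G(1,z)+P_-\big(\Theta\Psi_G(1,z)\big)^{-1}.
\]
With $(G,\Theta)$ ranging over $\Gamma_p(A)\times\T^n$, we define
\[
\varrho_p=\max_{G,\Theta}\ \spr\big(KT_{G,\Theta}(0)\big),\qquad
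\gamma_p=\sup_{G,\Theta}\ \sup\{\Re z:\Delta_{G,\Theta}(z)=0\},\qquad
\omega_p^\star=\max\{s,\gamma_p\}.
\]
\end{defn}

The maximum exists because $\Gamma_p(A)$ is weakly-$*$ compact. The number $\varrho_p$ depends on $A$ only through the sets $Z_{ij}$. If $|Z_{ij}|=0$ for $i\neq j$, then $\Gamma_p(A)=\{I\}$ and $\varrho_p$ is the classical Hale--Silkowski radius of the system with the off-diagonal part of $B$ removed.

\begin{lem}\label{lem:sign}
For $G\in\Gamma_p(A)$, the function $\Delta_{G,\Theta}$ is not identically zero. We have $\gamma_p<0$ if and only if $\varrho_p<1$, and $\gamma_p>0$ if $\varrho_p>1$. Moreover, $\omega_p^\star$ is bounded above in terms of bounds for $A$, $A^{-1}$, $B$ and $K$.
\end{lem}

\begin{proof}
Speeds of opposite signs never coincide, so $\Psi=\Psi_G(1,z)$ commutes with $P_\pm$, and
\[
C_0+C_1\Theta\Psi=\big(I-KT_{G,\Theta}(z)\big)(P_++P_-\Theta\Psi).
\]
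The last factor is invertible. Thus $\Delta_{G,\Theta}(z)=0$ exactly when $1$ is an eigenvalue of $KT_{G,\Theta}(z)$. Gronwall's inequality for the Euclidean norm, applied forward on the first block and backward on the second, shows that $T_{G,\Theta}$ is bounded on right half-planes and that $|T_{G,\Theta}(z)|\le Ce^{-\underline a\Re z}$ for $\Re z\ge0$, where $\underline a=\min_{i,x}|a_i(x)|$. This gives the first claim and the bound on $\gamma_p$. The bound on $s\le\omega_p$ comes from~\eqref{eq:wp}.

If $\varrho_p\ge1$, the intermediate value theorem provides $G$, $\Theta$ and $\omega\ge0$ with $\spr(KT_{G,\Theta}(\omega))=1$, and $\omega>0$ if $\varrho_p>1$. Replacing $\Theta$ by $(e^{\ii\theta}P_++e^{-\ii\theta}P_-)\Theta$ multiplies $T_{G,\Theta}$ by $e^{\ii\theta}$. We can therefore make $1$ an eigenvalue, and $\gamma_p\ge\omega$.

If $\varrho_p<1$, compactness gives $\eps>0$ and $r<1$ such that $\spr(KT_{G,\Theta}(-\eps))\le r$ for all $(G,\Theta)$. By~\eqref{eq:gauge} and Lemma~\ref{lem:G}(a), this bound holds on the line $\Re z=-\eps$. The spectral radius of a holomorphic matrix function is subharmonic~\cite{Ve}. Being bounded, it is at most $r$ on $\{\Re z\ge-\eps\}$. Hence $\gamma_p\le-\eps$.
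\end{proof}

We now relate $\Delta_{G,\Theta}$ to characters. For $h\in L^1(0,1)$, consider the measures
\[
\sigma_{ij}(h)=\int_0^1h(x)\,\delta_{\phi_j(x)-\phi_i(x)}\,dx,\qquad\|\sigma_{ij}(h)\|_{M(\R)}\le\|h\|_1 .
\]
For a closed set $F\subset[0,1]$, let $\cB_p(A,F)$ be the closed subalgebra of $\cM_p$ generated by the $\delta_{\pm\phi_i(1)}$ and the $\sigma_{ij}(h)$ with $i\ne j$ and $h\in L^1(F)$. Let $G$ be a bounded measurable field with unit diagonal, and let $\Theta\in\T^n$. We say that a character $\chi$ of $\cB_p(A,F)$ has \emph{data} $(G,\Theta)$ if
\[
\chi(\sigma_{ij}(h))=\int_0^1 hG_{ij}\quad(h\in L^1(F)),\qquad\chi(\delta_{\phi_i(1)})=\Theta_{ii}.
\]
Every character has such data, with $|G_{ij}|\le1$, because it has norm one.

\begin{lem}\label{lem:char}
Assume that $B$ is diagonal almost everywhere outside $F$. Then $d_z\in\cB_p(A,F)$ for all $z$. If a character $\chi$ of this algebra has data $(G,\Theta)$, then $\chi(d_z)=\Delta_{G,\Theta}(z)$, and this function has no zero with $\Re z>\omega_p$.
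\end{lem}

\begin{proof}
Write~\eqref{eq:dyson} for the coupling $B-zA$. Since $\tau=\phi_{i_k}(x)+\sum_{l=1}^k(\phi_{i_{l-1}}-\phi_{i_l})(y_l)$, we have $W(1)=\diag(\delta_{\phi_i(1)})*V$, where $V$ is the series of iterated integrals over $[0,1]$ of the matrix $\big((B-zA)_{ij}(y)\,\delta_{\phi_j(y)-\phi_i(y)}\big)$. Split $[0,1]$ into $N$ equal intervals $J_k$. Then $V$ is the ordered product of the analogous series over the $J_k$. The $k$-th factor equals $I\delta_0+Q_k+O(N^{-2})$ in total variation, where $(Q_k)_{ij}=\sigma_{ij}(\one_{J_k}(B-zA)_{ij})$. Hence
\[
V=\lim_{N\to\infty}(I\delta_0+Q_N)*\dots*(I\delta_0+Q_1).
\]
The diagonal entries of $Q_k$ are multiples of $\delta_0$, so all entries belong to $\cB_p(A,F)$. Applying $\chi$ turns $Q_k$ into $\int_{J_k}(G\circ B-zA)$, and the product then converges to $\Psi_G(1,z)$. This proves the first two claims.

By Proposition~\ref{prop:gelfand}, $z\mapsto d_z^{-1}\in\cM_p$ is holomorphic for $\Re z>\omega_p$. Since $\delta_{\pm T_-}\in\cB_p(A,F)$, formula~\eqref{eq:d} and a Neumann series show that $d_z^{-1}\in\cB_p(A,F)$ for large $\Re z$. By the identity theorem in the Banach space $\cM_p/\cB_p(A,F)$, this holds on the whole half-plane. Thus $\chi(d_z)\neq0$ there.
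\end{proof}

The main step is to show that, for generic speeds, all of $\Gamma_p(A)\times\T^n$ arises from characters. Given a smooth $A^0$, let $\cS(A^0)$ be the set of smooth $A$ that satisfy Assumption~\ref{as:main} and have the same pointwise ordering:
\[
\sign\big(a_i(x)-a_j(x)\big)=\sign\big(a_i^0(x)-a_j^0(x)\big)\in\{-1,0,1\}\qquad\text{for all }i,j,x.
\]
This is a $G_\delta$ subset of $C^\infty([0,1],\R^n)$, hence a Baire space. A subset is \emph{residual} if it contains a dense $G_\delta$. For later use, we state the result for the submatrix $A_\cI=\diag(a_i)_{i\in\cI}$. It is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:generic}
Let $A^0$ be smooth and let $\emptyset\neq\cI\subset\{1,\dots,n\}$. Assume that the set $\Omega$ on which the $a_i^0$, $i\in\cI$, are pairwise distinct is nonempty, and let $F$ be its closure. For all $A$ in a residual subset of $\cS(A^0)$ and all $p\in[1,\infty]$, every $(G,\Theta)\in\Gamma_p(A_\cI)\times\T^{\cI}$ is the data of a character of $\cB_p(A_\cI,F)$.
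\end{lem}

We also need to pass to the limit in the coefficients.

\begin{lem}\label{lem:limit}
Let $(A^k,B^k,K^k)\to(A,B,K)$ in $C^0\times L^\infty\times\C^{n\times n}$. Let $z_k$ be a characteristic root of the $k$-th system, or a zero of one of its functions $\Delta^k_{G,\Theta}$ with $G\in\Gamma_p(A^k)$. If $\Re z_k\to\omega\in\R$, then either $\Delta$ has a zero with real part $\omega$, or $\omega\le\gamma_p(A,B,K)$.
\end{lem}

\begin{proof}
Write $z_k=\xi_k+\ii y_k$. After extraction, one of three cases occurs. If the $z_k$ are characteristic roots and converge, their limit is a zero of $\Delta$.

If they are characteristic roots and $|y_k|\to\infty$, then~\eqref{eq:gauge} gives $\Delta^k_{G^k,\Theta^k}(\xi_k)=0$ for some $\Theta^k$, with $G^k_{ij}=e^{\ii y_k(\phi^k_i-\phi^k_j)}$. This field takes values in $\cG_p$ by Lemma~\ref{lem:G}(d). The bounded functions $(a_i^k-a_j^k)G^k_{ij}=(G^k_{ij})'/(\ii y_k)$ tend weakly-$*$ to $0$.

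In the remaining case,~\eqref{eq:gauge} gives $\Delta^k_{G^k,\Theta^k}(\xi_k)=0$ with $G^k\in\Gamma_p(A^k)$, so $(a_i^k-a_j^k)G^k_{ij}=0$.

In the last two cases, extract a limit $\Theta$ of $\Theta^k$ and a weak-$*$ limit $G$ of $G^k$. By convexity, $G$ takes values in $\cG_p$, and $(a_i-a_j)G_{ij}=0$. Thus $G\in\Gamma_p(A)$ and $\Delta_{G,\Theta}(\omega)=0$.
\end{proof}

\begin{thm}[Growth bound]\label{thm:growth}
\begin{enumerate}
\item[(a)] For all data satisfying Assumption~\ref{as:main} and all $p\in[1,\infty]$, we have $s\le\omega_p\le\omega_p^\star$. The function $\omega_p^\star$ is upper semicontinuous for the topology of $C^0\times L^\infty\times\C^{n\times n}$.
\item[(b)] Let $A^0$ be smooth, with $Z_{ij}(A^0)$ nowhere dense for $i\ne j$. For all $A$ in a residual subset of $\cS(A^0)$,
\[
\omega_p(A,B,K)=\omega_p^\star(A,B,K)\qquad\text{for all }p,\ B,\ K.
\]
\item[(c)] For every smooth $A$, there is a sequence $A^k\to A$ in $C^\infty$ such that
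\[
\omega_p(A^k,B^k,K)\longrightarrow\omega_p^\star(A,B,K)
\]
for all $p$, all $K$ and all convergent sequences $B^k\to B$ in $L^\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Semicontinuity follows from Lemma~\ref{lem:limit} and the upper bound in Lemma~\ref{lem:sign}. By Proposition~\ref{prop:gelfand}, it remains to prove that $\Re z\le\omega_p^\star$ whenever $\chi(d_z)=0$ for a character $\chi$ of $\cM_p$.

If $\chi$ does not vanish on $L^1(\R)$, there is $y\in\R$ such that $\chi(\nu)=\hat\nu(\ii y)$ for $\nu\in L^1(\R)$. Since $L^1(\R)$ is an ideal of $M(\R)$, the same formula holds for all $\nu\in M(\R)$. Then $\Delta(z+\ii y)=0$ and $\Re z\le s$.

Suppose that $\chi$ vanishes on $L^1(\R)$, and let $(G,\Theta)$ be the data of its restriction to $\cB_p(A,[0,1])$. By Lemma~\ref{lem:char}, it suffices to show that $G\in\Gamma_p(A)$. If $h$ is supported in a compact interval disjoint from $Z_{ij}$, then $\sigma_{ij}(h)$ is absolutely continuous. Hence $G_{ij}=0$ almost everywhere outside $Z_{ij}$. For $p\in\{1,\infty\}$, we conclude by Lemma~\ref{lem:G}(b).

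Let $1<p<\infty$. Take an interval $J$ and numbers $c_{ij}\in\C$, and put
\[
L=\sum_{i,j}c_{ij}\,\sigma_{ij}(\one_J/|J|),\qquad\beta=\max_{G'\in\cG_p}\Re\sum_{i,j}c_{ij}G'_{ij}.
\]
Apply Lemma~\ref{lem:G}(c) to the translations by $\phi_1(x),\dots,\phi_n(x)$, and average over $x\in J$. This gives $\Re\langle Lf,f^*\rangle\le\beta$ for all unit vectors $f\in L^p(\R)$. By the Lumer--Phillips theorem~\cite{LP}, the bounded dissipative operator $L-\beta$ generates contractions. Thus $|e^{\chi(L)}|\le\|e^L\|\le e^\beta$, that is, $\Re\chi(L)\le\beta$. As the $c_{ij}$ are arbitrary, the mean of $G$ over $J$ belongs to the compact convex set $\cG_p$. By Lebesgue's differentiation theorem, $G(x)\in\cG_p$ almost everywhere.

(b) Apply Lemma~\ref{lem:generic} with $\cI=\{1,\dots,n\}$, for which $F=[0,1]$. Lemma~\ref{lem:char} gives $\gamma_p\le\omega_p$, and we conclude by (a).

(c) Choose nowhere dense compact sets $Y_k\subset[0,1]$ with $|Y_k|\to1$, and smooth functions $\psi_k\ge0$ whose zero set is $Y_k$. Consider $A+t\psi_k\diag(1,\dots,n)$. For $i\neq j$ and distinct values of $t$, the parts of its coincidence set $Z_{ij}$ that lie outside $Y_k$ are disjoint. They are thus null for all but countably many $t$, and the closed sets $Z_{ij}$ are then nowhere dense. Taking such a $t$ small and using (b), we obtain $A^k\to A$ in $C^\infty$ such that $\omega_p(A^k,\cdot,\cdot)=\omega_p^\star(A^k,\cdot,\cdot)$ for all $p$, and
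\[
Z_{ij}(A^k)\cap Y_k=Z_{ij}(A)\cap Y_k.
\]
Given $G\in\Gamma_p(A)$, the field $G^k$ equal to $G$ on $Y_k$ and to $I$ elsewhere belongs to $\Gamma_p(A^k)$. The functions $\Delta^k_{G^k,\Theta}$ and $\Delta^k$ of the system $(A^k,B^k,K)$ converge locally uniformly to $\Delta_{G,\Theta}$ and $\Delta$, which are not identically zero. Hurwitz's theorem gives $\liminf\omega_p^\star(A^k,B^k,K)\ge\omega_p^\star(A,B,K)$. The reverse inequality for the upper limit is in (a).
\end{proof}

We can now prove the criterion.

\begin{thm}[Robust Exponential Stability Criterion]\label{thm:criterion}
Let $(A,B,K)$ satisfy Assumption~\ref{as:main} with $A$ smooth, and let $p\in[1,\infty]$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $\nu>0$ such that $\omega_p(A',B,K)\le-\nu$ for all $A'$ in a $C^\infty$ neighborhood of $A$.
\item[(ii)] All systems $(A',B',K')$ in a $C^0\times L^\infty\times\C^{n\times n}$ neighborhood of $(A,B,K)$ are exponentially stable in $L^p$.
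\item[(iii)] There is no characteristic root with $\Re z\ge0$, and $\varrho_p<1$.
\end{enumerate}
In that case, the decay rate in (ii) can be chosen uniform on a neighborhood. If $\varrho_p>1$, there are matrices $A'$ arbitrarily close to $A$ in $C^\infty$ with $\omega_p(A',B,K)>0$.
\end{thm}

\begin{proof}
Assume (iii). Lemma~\ref{lem:sign} gives $\gamma_p<0$. We have $s\le0$, and Lemma~\ref{lem:limit}, applied to a constant sequence of systems, excludes $s=0$. Hence $\omega_p^\star<0$, and Theorem~\ref{thm:growth}(a) gives (i) and (ii) with a uniform rate.

If (i) holds, Theorem~\ref{thm:growth}(c) gives $\omega_p^\star\le-\nu$, and (iii) follows from Lemma~\ref{lem:sign}. The same two results prove the last assertion.

Finally, assume (ii). Then $s<0$. If $\varrho_p\ge1$, the system $(A,B,(1+\eps)K)$ has $\varrho_p>1$ for every $\eps>0$, and the last assertion contradicts (ii).
\end{proof}

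Taking $B^k=A^k\Sigma$ in Theorem~\ref{thm:growth}(c) shows that the criterion is unchanged if $\Sigma=A^{-1}B$, rather than $B$, is kept fixed in (i).

\section{Dependence on the state space}\label{sec:space}

We first compute $\varrho_p$ for two components that exchange energy without loss. Let
\[
H=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\kappa_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}\quad(1<p<\infty),\qquad\kappa_1=\kappa_\infty=1 .
\]
The constant $\kappa_p$ is known as the numerical radius of $H$ on the real plane with the $\ell^p$ norm~\cite{MM}. It vanishes only for $p=2$, and $\kappa_4=1/\sqrt8$.

\begin{prop}\label{prop:kappa}
Let $n=2$, let $a_1,a_2$ have the same sign, let $K=I$, and let $B=bH$ with $0\le b\in L^\infty(0,1)$. Then
\[
s=\omega_2=0,\qquad\varrho_p=\exp\Big(\kappa_p\int_{Z_{12}}b\Big).
\]
\end{prop}

\begin{proof}
The boundary condition is periodic and the energy $\int_0^1\sum_i|a_i||u_i|^2$ is conserved, so $s=\omega_2=0$. For $1<p<\infty$ and $v,w$ as in Lemma~\ref{lem:G}(e),
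\[
|G_{12}-\overline{G_{21}}|\le\sum_k\big||w_k||v_k|^{p-1}-|v_k||w_k|^{p-1}\big|\le\kappa_p\sum_k\big(|v_k|^p+|w_k|^p\big)=2\kappa_p .
\]
For $p\in\{1,\infty\}$, this bound is trivial. So the Hermitian part of $G\circ H$ has norm at most $\kappa_p$ for all $G\in\cG_p$. If $G\in\Gamma_p(A)$, then $G\circ H=0$ outside $Z_{12}$, and Gronwall's inequality bounds the Euclidean norms of $\Psi_G(1,0)^{\pm1}$ by $\exp(\kappa_p\int_{Z_{12}}b)$.

Conversely, $\cG_p$ contains the matrix with $G_{12}=-G_{21}=\kappa_p$. For $1<p<\infty$, normalize $v=(1,t)$ and $w=\pm(t,-1)$ with the optimal $t$; otherwise use Lemma~\ref{lem:G}(b). Take this matrix on $Z_{12}$ and $I$ elsewhere. Then $G\circ B=\kappa_pb\one_{Z_{12}}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $\Psi_G(1,0)$ has eigenvalues $\exp(\pm\kappa_p\int_{Z_{12}}b)$.
\end{proof}

System~\eqref{eq:example} is $(I,H-\alpha I,I)$. It has $s=-\alpha$ and $\varrho_p=e^{\kappa_p-\alpha}$. It therefore satisfies the conditions of Theorem~\ref{thm:criterion} if and only if $\alpha>\kappa_p$.

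We next determine for which orderings of the speeds the spectral criterion of~\cite{BAB} carries over to the hyperbolic system. The condition below holds, for instance, for real-analytic speeds and for constant multiplicities.

\begin{thm}\label{thm:boundary}
\begin{enumerate}
\item[(a)] If the boundary of every $Z_{ij}(A)$ has measure zero, then $\omega_p=s$ for all $p$, $B$ and $K$.
\item[(b)] Let $A^0$ be smooth, and assume that the boundary of some $Z_{ij}(A^0)$ has positive measure. For each $p\ne2$, there are $A\in\cS(A^0)$ and a smooth real $B$ such that $s(A,B,I)=0<\omega_p(A,B,I)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The function $\phi_j-\phi_i$ is locally constant in the interior of $Z_{ij}$, and has a nonzero derivative outside $Z_{ij}$. So $\sigma_{ij}(h)$ is the sum of a discrete measure and an absolutely continuous one. Such sums form a closed subalgebra of $M(\R)$, which contains $d_z$ by Lemma~\ref{lem:char} with $p=1$. By the theorem of Wiener and Pitt (\cite{WP}, see also~\cite[Section~4.4]{GLS}), a measure of this kind is invertible in $M(\R)$ if its Fourier transform is bounded away from zero. Proposition~\ref{prop:gelfand} gives $\omega_1=\omega_2=s$.

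(b) Apply Lemma~\ref{lem:generic} with $\cI=\{i,j\}$, and take $A$ in the residual set. The set $Y=F\cap Z_{ij}$ is the boundary of $Z_{ij}$ in $[0,1]$, and $a_i,a_j$ have the same sign. By Proposition~\ref{prop:kappa}, the system $(A_\cI,\one_YH,I)$ has $\varrho_p>1$. Lemmas~\ref{lem:sign} and~\ref{lem:char} give $\omega_p\ge\gamma_p>0$. Hence there is a character $\chi$ of $\cM_p$ such that $z\mapsto\chi(d_z)$ has a zero with positive real part. This function is not identically zero.

Approximate $\one_Y$ almost everywhere by smooth functions $b$ with $0\le b\le1$. By Lemma~\ref{lem:char} with $F=[0,1]$, the corresponding functions $\chi(d_z)$ converge locally uniformly. By Hurwitz's theorem, $\omega_p(A_\cI,bH,I)>0$ for one such $b$. Complete $bH$ by zeros to an $n\times n$ matrix $B$. The full system conserves $\int_0^1\sum_k|a_k||u_k|^2$, so $s=0$.
\end{proof}

\begin{cor}
The set of $p$ for which~\eqref{eq:pde} is exponentially stable in $L^p$ is $\emptyset$, $[1,\infty]$, or $(q',q)$ with $2<q\le\infty$. Each of these sets occurs for a $2\times2$ system with smooth real coefficients.
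\end{cor}

\begin{proof}
The first claim holds because $\omega_p$ is convex in $1/p$, symmetric about $1/2$ and bounded above. For the second, take positive speeds that coincide exactly on a Cantor set of positive measure and are generic in the sense of Theorem~\ref{thm:growth}(b). By Proposition~\ref{prop:kappa} and Lemma~\ref{lem:sign}, the system $(A,H,I)$ has $\omega_2=0$ and $\omega_p>0$ for $p\ne2$. By convexity, $\omega_p$ increases strictly with $|1/p-1/2|$. Replacing $H$ by $H-\alpha A$ subtracts $\alpha$ from every $\omega_p$. Take $\alpha=0$, $\alpha>\omega_1$ or $\alpha=\omega_q$.
\end{proof}

\begin{rem}
The uniform rate cannot be dropped from condition (i) of Theorem~\ref{thm:criterion}. Let $p\neq2$ and $\alpha=\kappa_p$ in~\eqref{eq:example}, so that $\varrho_p=1$. For every positive $A'$, the system $(A',H-\kappa_pI,I)$ has $s<0$ by the energy identity. If $Z_{12}(A')=[0,1]$, it is stable in $L^p$ by Theorem~\ref{thm:boundary}(a). Otherwise its radius is $e^{\kappa_p(|Z_{12}(A')|-1)}<1$, and it is stable by Lemma~\ref{lem:sign} and Theorem~\ref{thm:growth}(a).
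\end{rem}

\section{Conclusion}

For autonomous balance laws with smooth nonvanishing speeds, the worst $L^p$ growth bound under arbitrarily small errors on the speeds is $\max\{s,\gamma_p\}$. Robust stability is decided by the characteristic roots together with the condition $\varrho_p<1$. When coupled speeds coincide, a robustness analysis in $L^2$ therefore need not carry over to the supremum norm. We have described $\cG_p$ for $p\in\{1,2,\infty\}$ and for two components. We do not know a simpler description than its definition in the remaining cases.

\appendix
\section{Proof of Lemma~\ref{lem:generic}}\label{app}

We begin with an auxiliary approximation result. Let $\cS'$ be the set of smooth $A$ satisfying Assumption~\ref{as:main} and such that $a_i\ge a_j$ wherever $a_i^0\ge a_j^0$, for all $i,j$. If $A\in\cS'$, then $Z_{ij}(A^0)\subset Z_{ij}(A)$, and $A+tA^0\in\cS(A^0)$ for all $t>0$.

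\begin{prop}\label{prop:approx}
Let $\mathcal U$ be an open $C^\infty$ neighborhood of $A\in\cS(A^0)$, and let $\eps>0$. There are $\tilde A\in\mathcal U\cap\cS'$ and disjoint compact intervals $J_1<\dots<J_L$ in $(0,1)$ such that:
\begin{enumerate}
\item[(1)] $|J_l|\le\eps$, $|F\cap J_l|>0$, and $|F\setminus\bigcup_lJ_l|\le2\eps$;
\item[(2)] on each $J_l$, each function $\tilde a_i-\tilde a_j$ vanishes everywhere or nowhere;
\item[(3)] the numbers $c_{l,i}=\tilde\phi_i(\min J_l)$ and $c_{L+1,i}=\tilde\phi_i(1)$, for $l\le L$ and $i\in\cI$, are linearly independent over $\mathbb Q$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Making the coincidences locally constant.} For a partition $\pi$ of $\{1,\dots,n\}$, let $X_\pi$ be the set of $x\in(0,1)$ at which $a_i(x)=a_j(x)$ exactly when $i$ and $j$ lie in the same block. Choose compact sets $Y_\pi\subset X_\pi$, made of non-isolated points of $X_\pi$, with $\sum_\pi|Y_\pi|>1-\eps$. Let $a_i^\pi$ be the mean of the $a_j$ over the block of $i$. By Rolle's theorem, $a_i^\pi-a_i$ vanishes to infinite order on $Y_\pi$.

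Take smooth cutoffs $0\le\psi_\pi\le1$, equal to $1$ within distance $\eta$ of $Y_\pi$ and to $0$ beyond distance $3\eta$, with $|\psi_\pi^{(k)}|\le C_k\eta^{-k}$. Define $A^\eta$ by
\[
a_i^\eta=a_i+\sum_\pi\psi_\pi(a_i^\pi-a_i).
\]
Taylor's formula shows that $A^\eta\to A$ in $C^\infty$ as $\eta\to0$. For small $\eta$, the cutoffs have disjoint supports in $(0,1)$. At each point of the support of $\psi_\pi$, the values $a_i$ in distinct blocks of $\pi$ then have disjoint convex hulls, and $a_i^\eta$ stays in the hull of its block. Within a block, $a_i^\eta-a_j^\eta=(1-\psi_\pi)(a_i-a_j)$. Hence $A^\eta\in\mathcal U\cap\cS'$. Let $O$ be the open $\eta$-neighborhood of $\bigcup_\pi Y_\pi$. Then $|O|>1-\eps$, and $A^\eta$ satisfies (2) on every interval contained in $O$.

\emph{Choice of the intervals.} Cover $O$, up to measure $\eps/2$, by finitely many disjoint open subintervals of length at most $\eps$. Discard those that meet $F$ in a null set. Shrink each of the others to a compact interval $J_l$ by removing two end pieces, each meeting $F$ in a small positive measure. This gives (1). Each of the $L+1$ components of $(0,1)\setminus\bigcup_lJ_l$ is open and meets $F$, so it meets $\Omega$.

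\emph{Making the travel times independent.} The boundaries of the closed sets $Z_{ij}(A^0)$ are nowhere dense. The $l$-th component thus contains an open interval in $\Omega$ on which the ordering of all the $a_i^0$ is constant. Let $\beta_l\ge0$ be smooth, supported in this interval, with integral $1$. Set
\[
\tilde a_i=a_i^\eta+\sum_{l=1}^{L+1}t_{l,i}\beta_l,
\]
where each $t_l\in\R^n$ is small and is ordered like $A^0$ on the support of $\beta_l$. Then $\tilde A\in\mathcal U\cap\cS'$, and (2) is preserved. The ordering imposes no equality between indices of $\cI$, so the coordinates $(t_{l,i})_{l\le L+1,\,i\in\cI}$ fill a set with nonempty interior. Up to additive constants, $c_{l,i}=\sum_{k\le l}t_{k,i}$, which is an invertible change of variables. We obtain (3) by avoiding countably many hyperplanes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
From now on, $i$ and $j$ belong to $\cI$, and $\cG_p$ is defined on $\Z^\cI$. The set $\Gamma_p=\Gamma_p(A_\cI)$ is the same for all $A\in\cS(A^0)$. Let $\mathcal H$ be the countable family of functions $\one_{F\cap J}$, where $J$ is an interval with rational endpoints. Its span is dense in $L^1(F)$.

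Consider polynomials $P$ in variables $y_i^{\pm1}$ and $x_{ij,h}$, with $i\neq j$ and $h\in\mathcal H$. Let $P[A]$ be the measure obtained by substituting $\delta_{\phi_i(1)}$ for $y_i$ and $\sigma_{ij}(h)$ for $x_{ij,h}$. Let $P[G,\Theta]$ be the number obtained by substituting $\Theta_{ii}$ and $\int hG_{ij}$. It suffices to prove, for $A$ in a residual set, that
\begin{equation}\label{eq:goal}
\|P[A]\|_{\cM_p}\ge N_p(P):=\sup\big\{|P[G,\Theta]|:\ G\in\Gamma_p,\ \Theta\in\T^\cI\big\}\qquad\text{for all $P$ and $p$.}
\end{equation}
Indeed, the map $P[A]\mapsto P[G,\Theta]$ is then well defined, multiplicative and contractive, and it extends to the required character.

\medskip\noindent\emph{Step 1: reduction to countably many conditions.}
By continuity, we may take $P$ with coefficients in $\mathbb Q+\ii\mathbb Q$. By duality, we may take $p\in[1,2]$. We claim that rational $p$ suffice. The left-hand side of~\eqref{eq:goal} is continuous on $(1,\infty)$ by the Riesz--Thorin theorem, so we need only check that $N_p(P)$ is lower semicontinuous there.

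A $p$-pair $(f,f^*)$ is the limit, as $q\to p$, of the $q$-pairs $(|f|^{p/q-1}f,\ |f|^{p/q'-1}\bar f)$. By compactness, every point of $\cG_p$ is therefore within $o(1)$ of $\cG_q$, uniformly. Given $G\in\Gamma_p$, project $G(x)$ onto the convex set $\cG_q$, and then average its conjugates by the elements of $\T^\cI$ that commute with $A^0_\cI(x)$. This averaging removes the entries $(i,j)$ with $x\notin Z_{ij}(A^0)$ and keeps the others. We obtain an element of $\Gamma_q$ that is uniformly close to $G$, which proves the claim.

\medskip\noindent\emph{Step 2: the open sets.}
Fix $P$, $p$ and a rational $r<N_p(P)$. For continuous compactly supported $f$ and $g$, the number $\langle P[A]*f,g\rangle$ depends continuously on $A$. Hence $\|P[A]\|_{\cM_p}$ is lower semicontinuous in $A$, and $\mathcal O=\{A:\|P[A]\|_{\cM_p}>r\}$ is open for the $C^\infty$ topology. By Baire's theorem, it remains to show that $\mathcal O\cap\cS(A^0)$ is dense in $\cS(A^0)$. Since $\cS(A^0)$ is dense in $\cS'$, it is enough to prove the following: for all $G\in\Gamma_p$ and $\Theta\in\T^\cI$, the matrix $\tilde A$ of Proposition~\ref{prop:approx} satisfies
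\begin{equation}\label{eq:dense}
\|P[\tilde A]\|_{\cM_p}\ge|P[G,\Theta]|-O(\eps).
\end{equation}
Here and below, the constant in $O(\eps)$ depends only on $P$.

\medskip\noindent\emph{Step 3: reduction to a discrete group.}
Let $\mathcal L_{ij}$ be the set of $l\le L$ such that $\tilde a_i=\tilde a_j$ on $J_l$, and let $w_l(h)=\int_{J_l}h$. For $l\notin\mathcal L_{ij}$, property (2) shows that $\sigma_{ij}(h\one_{J_l})$ is absolutely continuous. For $h\in\mathcal H$, the measure $\sigma_{ij}(h)$ of $\tilde A$ is therefore the sum of
\[
\nu_{ij,h}=\sum_{l\in\mathcal L_{ij}}w_l(h)\,\delta_{c_{l,j}-c_{l,i}},
\]
of an absolutely continuous measure, and of a measure of norm at most $2\eps$. The three norms add up to at most $1$. Let $\nu$ be the measure obtained from $P$ by substituting $\delta_{c_{L+1,i}}$ for $y_i$ and $\nu_{ij,h}$ for $x_{ij,h}$. Then $P[\tilde A]=\nu+\lambda+O(\eps)$ in $M(\R)$, with $\lambda\in L^1(\R)$. The measure $\nu$ has finite support in the group $\mathbb L\subset\R$ generated by the $c_{l,i}$.

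Let $f,g$ be finitely supported on $\mathbb L$, with $\|f\|_p=\|g\|_{p'}=1$. Put
\[
f^\eta=\eta^{-1/p}\sum_{t\in\mathbb L}f(t)\one_{[t,t+\eta]},\qquad g^\eta=\eta^{-1/p'}\sum_{t\in\mathbb L}g(t)\one_{[t,t+\eta]}.
\]
For small $\eta$, these are unit vectors of $L^p(\R)$ and $L^{p'}(\R)$, and $\langle\nu*f^\eta,g^\eta\rangle=\langle\nu*f,g\rangle$. Moreover, $\langle\lambda*f^\eta,g^\eta\rangle\to0$, since it is the integral of $\lambda$ against a function bounded by $1$ whose support has measure tending to $0$. Thus
\begin{equation}\label{eq:discrete}
\|P[\tilde A]\|_{\cM_p}\ge|\langle\nu*f,g\rangle|-O(\eps).
\end{equation}

\medskip\noindent\emph{Step 4: product test functions.}
Let $G^l\in\cG_p$ be the mean of $G$ over $F\cap J_l$. If $l\notin\mathcal L_{ij}$, then $J_l$ is disjoint from $Z_{ij}(A^0)$, and $G_{ij}=0$ on $J_l$. Each $h\in\mathcal H$ is constant on $F\cap J_l$ for all but at most two values of $l$. By (1),
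\begin{equation}\label{eq:mean}
\int_0^1hG_{ij}=\sum_{l\in\mathcal L_{ij}}w_l(h)\,G^l_{ij}+O(\eps).
\end{equation}
By (3), $\mathbb L$ is isomorphic to $(\Z^\cI)^{L+1}$, and $\delta_{c_{l,i}}$ acts as the shift $S_i$ on the $l$-th factor. For $l\le L$, choose a $p$-pair $(f_l,g_l)$ such that the entries of $G(f_l,g_l)-G^l$ have modulus at most $\eps$. On the last factor, take
\[
f_{L+1}(k)=(\#Q)^{-1/p}\,\Theta^{-k}\one_Q(k),\qquad g_{L+1}(k)=(\#Q)^{-1/p'}\,\Theta^{k}\one_Q(k),
\]
where $\Theta^k=\prod_i\Theta_{ii}^{k_i}$. The cube $Q$ is chosen so large that $|\langle S^kf_{L+1},g_{L+1}\rangle-\Theta^k|\le\eps$ for every power $y^k$ occurring in $P$. Let $f=\bigotimes_lf_l$ and $g=\bigotimes_lg_l$.

A monomial $y^k\,x_{i_1j_1,h_1}\cdots x_{i_Nj_N,h_N}$ contributes to $\langle\nu*f,g\rangle$ a sum over $(l_1,\dots,l_N)\in\prod_e\mathcal L_{i_ej_e}$ of pairings of modulus at most $1$, with weights $\prod_ew_{l_e}(h_e)$. When the $l_e$ are distinct, the pairing factorizes as
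\[
\langle S^kf_{L+1},g_{L+1}\rangle\prod_{e=1}^NG(f_{l_e},g_{l_e})_{i_ej_e}=\Theta^k\prod_{e=1}^NG^{l_e}_{i_ej_e}+O(\eps).
\]
Since $0\le w_l(h)\le\eps$ and $\sum_lw_l(h)\le1$, the tuples with a repeated index have total weight at most $N^2\eps$. Summing and using~\eqref{eq:mean}, we obtain $\langle\nu*f,g\rangle=P[G,\Theta]+O(\eps)$. Together with~\eqref{eq:discrete}, this proves~\eqref{eq:dense}.
\end{proof}

\end{document}
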